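\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mats}{\Lambda^{(k+1)}_{n\times n}}
\newcommand{\Bds}{\Lambda^{(k-1)}_{n,++}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

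\begin{center}
{\bf\large On Column Sufficiency and a Sharp Convexity Theorem for the\\ Extended Horizontal Linear Complementarity Problem}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yadav and Palpandi showed that the column sufficient-$W$ property makes every solution set of the Extended Horizontal Linear Complementarity Problem convex. We prove that this property is also necessary, even when the bound vectors are fixed, and we reduce it to a finite test on column representatives. We then allow the right-hand side to vary. A convex combination of solutions violates complementarity by at most a constant times the diameter of the set of right-hand sides, and we find the best constant in closed form. The estimate extends, one complementarity condition at a time, to the column $W_0$-property. It also yields a regularization that converges exactly when the problem is solvable.
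\end{abstract}

{\it MSC codes:} 15B99, 90C31, 90C33.

\section{Introduction}

Column sufficiency of a matrix $M\in\mathbb{R}^{n\times n}$ is the requirement that
$$x*Mx\le 0\implies x*Mx=0\qquad(x\in\Rn),$$
with $*$ the entrywise product. The notion comes from the linear complementarity problem LCP$(M,q)$, which asks for a vector $x$ with $x\wedge(Mx+q)=0$, where $\wedge$ is the entrywise minimum. Cottle, Pang and Venkateswaran \cite{CPV} proved that $M$ is column sufficient if and only if the solution set of LCP$(M,q)$ is convex for every $q$. Finite criteria were given by Cottle and Guu \cite{CG} and by V\"aliaho \cite{Val}. When both $M$ and $M^T$ are column sufficient, there is also a quantitative theory based on the handicap; see E.-Nagy and V\'egh \cite{ENV} for recent progress.

The horizontal problem (HLCP) consists of the conditions $C_0x_0-C_1x_1=q$ and $x_0\wedge x_1=0$. The pair $(C_0,C_1)$ is called X-column-sufficient if
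$$C_0x_0=C_1x_1,\quad x_0*x_1\le0\implies x_0*x_1=0.$$
Working in the framework of Mangasarian and Pang \cite{MP}, Gowda \cite{Gow} showed that this condition characterizes convexity of all solution sets of the HLCP.

The Extended Horizontal Linear Complementarity Problem EHLCP$(\bC,\bd,q)$ has as data $n\times n$ matrices $\bC=(C_0,\dots,C_k)$, positive vectors $\bd=(d_1,\dots,d_{k-1})$ and a vector $q$. Its solutions are the tuples $\bx=(x_0,\dots,x_k)$ with
\begin{gather}
C_0x_0=q+\sum_{i=1}^kC_ix_i,\label{lin}\\
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j\le k-1).\label{comp}
\end{gather}
The HLCP is the case $k=1$. Sznajder and Gowda \cite{SG} characterized unique solvability by the column $W$-property, and Li and Wu \cite{LW} obtained global error bounds under that property. Yadav and Palpandi studied existence, connectedness and finiteness of solutions in \cite{YP23,YP24}. In \cite{YP}, the work closest to this article, they introduced the column sufficient-$W$ (cS-$W$) property and proved that it implies convexity of the solution set.

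Their theorem leaves two questions. Is the cS-$W$ property necessary for convexity? And how much of the conclusion survives when $q$ is known only approximately? We answer both by means of an explicit number $\gamma(\bC)\ge0$, computed from the column representatives of $\bC$. Our results are as follows.
\begin{itemize}
\item[(i)] The solution sets are convex for all $q$ and \emph{one} fixed $\bd$ if and only if $\bC$ has the cS-$W$ property, and this holds if and only if $\gamma(\bC)>0$ (Theorem \ref{main}).
\item[(ii)] If $\bw$ is a convex combination of solutions whose right-hand sides lie in a set $Q$, then its largest violation $\rho(\bw)$ of \eqref{comp} satisfies
$$\gamma(\bC)\,\rho(\bw)\le\diam Q .$$
For every $\bC$ and every $\bd$, the constant $\gamma(\bC)$ is the best possible (Theorems \ref{sharp} and \ref{main}). The theorem of \cite{YP} is the case in which $Q$ is a point.
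\item[(iii)] Under the weaker column $W_0$-property, we find the best constant for each of the $nk$ scalar conditions in \eqref{comp}, and we bound the number of convex pieces of the solution set (Theorem \ref{sharp}).
\item[(iv)] Under the cS-$W$ property, an explicit regularization converges at rate $O(\eps)$ whenever the problem is solvable. Otherwise it estimates the distance from $q$ to the solvable right-hand sides (Theorem \ref{reg}).
\end{itemize}
For $k=1$, the first equivalence in (i) is Gowda's theorem. The general case is not obtained by rewriting the EHLCP as a larger HLCP; see Example \ref{notformal}. To our knowledge, the sharp estimate (ii) is new even for the LCP.

Section 2 fixes notation and collects the known results that we use. Section 3 defines $\gamma(\bC)$ and proves the main theorems. Section 4 treats regularization and the consequences for the LCP.

\section{Notation and Preliminaries}

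\subsection{Notation}
We fix integers $n,k\ge1$ and adopt these conventions.
\begin{itemize}
\item[(i)] We put $[m]=\{1,\dots,m\}$ and $\one=(1,\dots,1)$. For $v\in\Rn$, the positive and negative parts are $v^+$ and $v^-$, so that $v=v^+-v^-$.
\item[(ii)] $\|\cdot\|$ is an arbitrary fixed norm on $\Rn$, and $\dist$ and $\diam$ refer to it. The dual norm is $\|\cdot\|_*$ and the maximum norm is $\|\cdot\|_\infty$.
\item[(iii)] $\Lambda^{(m)}_n$, $\Lambda^{(m)}_{n,++}$ and $\Lambda^{(m)}_{n\times n}$ consist of the $m$-tuples of vectors in $\Rn$, of positive vectors in $\Rn$, and of real $n\times n$ matrices, respectively.
\item[(iv)] The $r$th entry of a vector $x_i$ is $x_{ir}$. The $r$th column of $C_i$ is $c_{ir}$, and we call $r$ its \emph{position}. For $\bu=(u_0,\dots,u_k)$ we write $\bC\bu=\sum_{i=0}^kC_iu_i$.
\item[(v)] $\SOL(\bC,\bd,q)$ is the solution set of \eqref{lin}--\eqref{comp}, and $\SOL(\bC,\bd,Q)$ is the union of these sets over $q\in Q$. The set of tuples satisfying \eqref{comp} alone is $\Gamma$.
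\item[(vi)] We put $g_1(\bx)=x_0$ and $g_i(\bx)=d_{i-1}-x_{i-1}$ for $2\le i\le k$. Then \eqref{comp} reads $g_i(\bx)\wedge x_i=0$ for $i\in[k]$. Its violation is measured by
$$\rho_{ir}(\bx)=\big|\min\{g_i(\bx)_r,\,x_{ir}\}\big|,\qquad \rho(\bx)=\max_{i\in[k],\,r\in[n]}\rho_{ir}(\bx).$$
\end{itemize}

The following notions and results are taken from earlier work.

\begin{definition}[\cite{SG,YP}]
For $\sigma\in\{0,\dots,k\}^n$, the matrix $R_\sigma=[c_{\sigma_11},\dots,c_{\sigma_nn}]$ is a \emph{column representative} of $\bC$. If the numbers $\det R_\sigma$ are nonzero and of one sign, $\bC$ has the \emph{column $W$-property}. If they are not all zero and no two have opposite signs, $\bC$ has the \emph{column $W_0$-property}.
\end{definition}

\begin{theorem}[\cite{SG}]\label{SGthm}
Each of the following is equivalent to the column $W$-property of $\bC\in\Mats$.
\begin{itemize}
\item[\rm(i)] $\sum_{i=0}^kC_iD_i$ is nonsingular whenever $D_0,\dots,D_k$ are nonnegative diagonal matrices whose sum has positive diagonal.
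\item[\rm(ii)] {\rm EHLCP}$(\bC,\bd,q)$ has exactly one solution for each $\bd\in\Bds$ and $q\in\Rn$.
\end{itemize}
\end{theorem}

Call $\bu\in\Lambda_n^{(k+1)}$ \emph{coherent} if $u_i*u_j\ge0$ for all $0\le i,j\le k$. The next definition is that of \cite{YP}, written in the variables $\bu=(-x_0,x_1,\dots,x_k)$.

\begin{definition}[\cite{YP}]\label{csw}
$\bC$ has the \emph{cS-$W$ property} if every coherent $\bu$ with $\bC\bu=0$ satisfies $u_{i-1}*u_i=0$ for all $i\in[k]$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{YP}}]\label{YPthm}
The cS-$W$ property of $\bC$ implies that all the sets $\SOL(\bC,\bd,q)$, with $\bd\in\Bds$ and $q\in\Rn$, are convex.
\end{theorem}

We also use a known parametrization of $\Gamma$; see \cite[Lemma 2.1]{LW}. Given $\bd$, define breakpoints $b_1=0$ and $b_{i+1}=b_i+d_i$ for $i\in[k-1]$. For $z\in\Rn$, let $X(z)=(X_0(z),\dots,X_k(z))$, where
$$X_0(z)=z^-,\qquad X_i(z)=(z-b_i)^+\wedge d_i\quad(i\in[k-1]),\qquad X_k(z)=(z-b_k)^+,$$
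and let
$$F(z)=\sum_{i=1}^kC_iX_i(z)-C_0X_0(z).$$
The points $b_{1r}<\dots<b_{kr}$ cut the real line into closed intervals $J_{0r},\dots,J_{kr}$, numbered from left to right. The boxes $B_\sigma=J_{\sigma_11}\times\dots\times J_{\sigma_nn}$ are called \emph{cells}. On $B_\sigma$ the maps $X$ and $F$ are affine, and the linear part of $F$ is $R_\sigma$.

\begin{lemma}\label{param}
Let $\bC\in\Mats$, $\bd\in\Bds$ and $z,z'\in\Rn$.
\begin{itemize}
\item[\rm(i)] $X$ maps $\Rn$ bijectively onto $\Gamma$, and $X(z)\in\SOL(\bC,\bd,q)$ if and only if $F(z)=-q$.
\item[\rm(ii)] Put $u_0=X_0(z')-X_0(z)$ and $u_i=X_i(z)-X_i(z')$ for $i\in[k]$. Then $\bu$ is coherent, and
$$\bC\bu=F(z)-F(z'),\qquad \sum_{i=0}^ku_i=z-z',\qquad u_{i-1}=g_i(X(z'))-g_i(X(z))\quad(i\in[k]).$$
\item[\rm(iii)] If $b_{ir}$ lies strictly between $z_r$ and $z'_r$, then $\rho_{ir}>0$ at the midpoint of $X(z)$ and $X(z')$.
\end{itemize}
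\end{lemma}

\begin{proof}
The vectors $X_i(z)$ and $g_i(X(z))$ are nonnegative, and for $i\in[k]$,
$$X_i(z)_r>0\iff z_r>b_{ir},\qquad g_i(X(z))_r>0\iff z_r<b_{ir}.$$
This gives $X(z)\in\Gamma$. As $g_i$ is affine, it also gives (iii). Moreover $\sum_{i\ge1}X_i(z)-X_0(z)=z$, so $X$ is injective. If $\bx\in\Gamma$ and $x_{jr}>0$ for some $j\ge1$, then \eqref{comp} and the positivity of $\bd$ force $x_{ir}=d_{ir}$ for $1\le i<j$, and $x_{0r}=0$. Hence $\bx=X(\sum_{i\ge1}x_i-x_0)$, and (i) follows.

In (ii), coherence holds because $-X_0(z)_r,X_1(z)_r,\dots,X_k(z)_r$ are nondecreasing functions of $z_r$. The three identities follow from the definitions.
\end{proof}

\section{Convexity Modulus and the cS-$W$ Property}

In this section we attach a number $\gamma(\bC)$ to a set of matrices. We show that it is the best constant in a stable form of Theorem \ref{YPthm}, and that its positivity characterizes convexity.

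\begin{definition}\label{gam}
Let $\bC\in\Mats$ and $r\in[n]$. Let $\mathcal H_r$ be the finite set of those subspaces
$$\spn\{c_{\sigma_ss}:s\ne r\},\qquad\sigma\in\{0,\dots,k\}^n,$$
that have dimension $n-1$. (For $n=1$ its only member is $\{0\}$.) If $\bC$ has the column $W_0$-property, then $\mathcal H_r\neq\emptyset$, and for $i\in[k]$ we put
$$\gamma_{ir}=\min_{H\in\mathcal H_r}\Big(\sqrt{\dist(c_{i-1,r},H)}+\sqrt{\dist(c_{ir},H)}\Big)^2,\qquad \gamma(\bC)=\min_{i\in[k],\,r\in[n]}\gamma_{ir}.$$
Otherwise we put $\gamma(\bC)=0$. We call $\gamma(\bC)$ the \emph{convexity modulus} of $\bC$.
\end{definition}

Thus $\gamma(\bC)>0$ means that two conditions hold. First, $\bC$ has the column $W_0$-property. Second, whenever $R_\sigma$ and $R_{\sigma'}$ are both singular and $\sigma'-\sigma$ is the $r$th unit vector, the columns of $R_\sigma$ other than the $r$th are linearly dependent.

All our estimates rest on the following inequality. Its proof uses the standard expansion of a determinant over column representatives, as in \cite{SG}. It is related to bounds for inverses of entrywise mixtures of matrices, such as the row mixtures in \cite{DG}, but here the representatives may be singular.

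\begin{proposition}\label{key}
Let $\bC$ have the column $W_0$-property. For every coherent $\bu$ and every $r\in[n]$,
$$\|\bC\bu\|\ \ge\ \min_{H\in\mathcal H_r}\ \sum_{i=0}^k|u_{ir}|\dist(c_{ir},H).$$
\end{proposition}

\begin{proof}
Choose signs $\eta_s\in\{-1,1\}$ with $\eta_su_{is}\ge0$ for all $i$ and $s$. Both sides of the inequality are continuous in $\bu$. Replacing $u_{is}$ by $u_{is}+\delta\eta_s$ and letting $\delta\downarrow0$, we may assume that no $u_{is}$ is zero. Put $v_s=\sum_i|u_{is}|c_{is}$, so that $\bC\bu=\sum_s\eta_sv_s$.

For $\pi\in\{0,\dots,k\}^{[n]\setminus\{r\}}$ and $y\in\Rn$, let $\ell_\pi(y)$ be the determinant of the matrix with $r$th column $y$ and $s$th column $c_{\pi_ss}$ for $s\ne r$. Put
$$p_\pi=\prod_{s\ne r}|u_{\pi_ss}|>0,\qquad \ell=\sum_\pi p_\pi\ell_\pi .$$
By multilinearity, $\ell(y)$ is the determinant of the matrix with $r$th column $y$ and $s$th column $v_s$ for $s\neq r$. So $\ell(v_s)=0$ for $s\ne r$, and $|\ell(\bC\bu)|=|\ell(v_r)|$. The numbers $\ell_\pi(c_{ir})$ are determinants of column representatives, so no two have opposite signs. Therefore
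\begin{equation}\label{expand}
\sum_\pi p_\pi\sum_{i=0}^k|u_{ir}|\,|\ell_\pi(c_{ir})|=|\ell(v_r)|=|\ell(\bC\bu)|\le\|\bC\bu\|\sum_\pi p_\pi\|\ell_\pi\|_* .
\end{equation}
An index $\pi$ with $\ell_\pi=0$ contributes to neither side. By the column $W_0$-property, some $\ell_\pi$ is nonzero. For each such $\pi$ we have $H_\pi:=\ker\ell_\pi\in\mathcal H_r$ and $|\ell_\pi(y)|=\|\ell_\pi\|_*\dist(y,H_\pi)$. Hence \eqref{expand} says that $\|\bC\bu\|$ is at least the average of the numbers $\sum_i|u_{ir}|\dist(c_{ir},H_\pi)$ with the positive weights $p_\pi\|\ell_\pi\|_*$. In particular, it is at least the smallest of them.
\end{proof}

The next lemma supplies the pairs of points that we need for sharpness and for necessity.

\begin{lemma}\label{realize}
Let $\bC\in\Mats$, $\bd\in\Bds$, $r\in[n]$ and $H\in\mathcal H_r$. Let $0\le h<j\le k$, and assume that $c_{lr}=0$ whenever $h<l<j$. Given numbers $a,a'>0$, there are $t>0$ and $z,z'\in\Rn$ such that
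$$z'_r=b_{h+1,r}-ta\in J_{hr},\qquad z_r=b_{jr}+ta'\in J_{jr},$$
and
$$\|F(z)-F(z')\|=t\,\dist(ac_{hr}+a'c_{jr},H).$$
\end{lemma}

\begin{proof}
Write $H=\spn\{c_{\sigma_ss}:s\ne r\}$, and let $\sum_{s\neq r}\lambda_sc_{\sigma_ss}$ be a point of $H$ nearest to $ac_{hr}+a'c_{jr}$. For $s\ne r$, fix an interior point $z'_s$ of $J_{\sigma_ss}$ and put $z_s=z'_s-t\lambda_s$. Define $z_r$ and $z'_r$ as in the statement. For small $t>0$ we have $z_s\in J_{\sigma_ss}$, $z'_r\in J_{hr}$ and $z_r\in J_{jr}$. Then
$$F(z)-F(z')=tac_{hr}+\sum_{h<l<j}d_{lr}c_{lr}+ta'c_{jr}-t\sum_{s\ne r}\lambda_sc_{\sigma_ss},$$
and the sum over $l$ vanishes by assumption.
\end{proof}

A convex combination of solutions always satisfies \eqref{lin}, with the corresponding combination of the right-hand sides. Only \eqref{comp} can fail, and we now determine by how much.

\begin{theorem}\label{sharp}
Let $\bC\in\Mats$ have the column $W_0$-property, and fix $\bd\in\Bds$.
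\begin{itemize}
\item[\rm(i)] Let $i\in[k]$ and $r\in[n]$. For every bounded $Q\subseteq\Rn$ and every $\bw\in\conv\SOL(\bC,\bd,Q)$,
\begin{equation}\label{est}
\gamma_{ir}\,\rho_{ir}(\bw)\le\diam Q.
\end{equation}
\item[\rm(ii)] For each $i$ and $r$, statement {\rm(i)} becomes false if $\gamma_{ir}$ is replaced by any larger number.
\item[\rm(iii)] Let $m_r\ge0$ be the length of the longest run of consecutive indices $i\in[k]$ with $\gamma_{ir}=0$. For every $q$, the set $\SOL(\bC,\bd,q)$ is a union of at most $\prod_{r=1}^n(m_r+1)$ convex polyhedra.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $\bw=\sum_\nu t_\nu\bx^\nu$, a finite sum with $t_\nu>0$, $\sum_\nu t_\nu=1$ and $\bx^\nu\in\SOL(\bC,\bd,Q)$. Put
$$a=\max_\nu g_i(\bx^\nu)_r,\qquad a'=\max_\nu x^\nu_{ir}.$$
If $a=0$ or $a'=0$, then $\rho_{ir}(\bw)=0$. So assume that $a,a'>0$. Let $\theta$ be the sum of the $t_\nu$ for which $g_i(\bx^\nu)_r>0$. For these $\nu$, complementarity gives $x^\nu_{ir}=0$. Hence $0<\theta<1$ and
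\begin{equation}\label{theta}
\rho_{ir}(\bw)\le g_i(\bw)_r\le\theta a,\qquad \rho_{ir}(\bw)\le w_{ir}\le(1-\theta)a'.
\end{equation}

Among the $\bx^\nu$, let $X(z')$ attain $a$ and let $X(z)$ attain $a'$. By complementarity, $X_i(z')_r=0$ and $g_i(X(z))_r=0$. The coherent tuple $\bu$ of Lemma \ref{param}(ii) therefore has $u_{i-1,r}=a$ and $u_{ir}=a'$. Since $-F(z)$ and $-F(z')$ belong to $Q$, we have $\|\bC\bu\|\le\diam Q$.

By Proposition \ref{key}, there is $H\in\mathcal H_r$ such that $\alpha a+\beta a'\le\diam Q$, where $\alpha=\dist(c_{i-1,r},H)$ and $\beta=\dist(c_{ir},H)$. Now \eqref{theta} and the Cauchy--Schwarz inequality give
$$\diam Q\ge\Big(\frac\alpha\theta+\frac\beta{1-\theta}\Big)\rho_{ir}(\bw)\ge\big(\sqrt\alpha+\sqrt\beta\big)^2\rho_{ir}(\bw)\ge\gamma_{ir}\,\rho_{ir}(\bw).$$

(ii) Suppose that (i) holds with $\mu$ in place of $\gamma_{ir}$. Let $H$ attain the minimum defining $\gamma_{ir}$, let $\alpha$ and $\beta$ be the corresponding distances, and let $0<\theta<1$. Apply Lemma \ref{realize} with $h=i-1$, $j=i$, $a=1/\theta$ and $a'=1/(1-\theta)$. Put
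$$Q=\{-F(z),-F(z')\},\qquad \bw=\theta X(z')+(1-\theta)X(z).$$
Then $g_i(\bw)_r=\theta ta=t$ and $w_{ir}=(1-\theta)ta'=t$, so $\rho_{ir}(\bw)=t$. As $\dist(\cdot,H)$ is a seminorm,
$$\mu t\le\diam Q\le t\Big(\frac\alpha\theta+\frac\beta{1-\theta}\Big).$$
The infimum of the bracket over $0<\theta<1$ is $(\sqrt\alpha+\sqrt\beta)^2=\gamma_{ir}$. Thus $\mu\le\gamma_{ir}$.

(iii) We may assume that $Z=F^{-1}(-q)$ is nonempty. Let $Z_r=\{z_r:z\in Z\}$. The indices $i$ with $\inf Z_r<b_{ir}<\sup Z_r$ are consecutive. For each of them, Lemma \ref{param}(iii) and \eqref{est} with $Q=\{q\}$ give $\gamma_{ir}=0$. So there are at most $m_r$ such indices, and $Z_r$ is covered by at most $m_r+1$ of the intervals $J_{ir}$. Hence $Z$ is covered by at most $\prod_r(m_r+1)$ cells. Since $X$ and $F$ are affine on cells, each set $X(Z\cap B_\sigma)$ is a convex polyhedron.
\end{proof}

For the LCP and the HLCP, column sufficiency is necessary as well as sufficient for convexity \cite{CPV,Gow}. Our main theorem proves this for the EHLCP, together with the best constant.

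\begin{theorem}\label{main}
Let $\bC\in\Mats$, and fix any $\bd\in\Bds$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\bC$ has the cS-$W$ property.
\item[\rm(ii)] $\SOL(\bC,\bd,q)$ is convex for every $q\in\Rn$.
\item[\rm(iii)] The pair $(R_{\tau-\one},R_\tau)$ is X-column-sufficient for every $\tau\in[k]^n$. In addition, if $c_{ir}=0$ with $i\in[k-1]$, then $c_{i-1,r}$ and $c_{i+1,r}$ do not lie strictly on opposite sides of any $H\in\mathcal H_r$.
\item[\rm(iv)] $\gamma(\bC)>0$.
\item[\rm(v)] There is $\mu>0$ such that
\begin{equation}\label{mu}
\mu\,\rho(\bw)\le\diam Q\quad\text{for all bounded $Q\subseteq\Rn$ and all }\bw\in\conv\SOL(\bC,\bd,Q).
\end{equation}
\end{itemize}
Whether or not these conditions hold, $\gamma(\bC)$ is the largest $\mu\ge0$ satisfying \eqref{mu}.
\end{theorem}

\begin{proof}
(i)$\implies$(ii): This is Theorem \ref{YPthm}. In the present notation the argument is short. If $F(z)=F(z')$ and $z'_r<b_{ir}<z_r$, then the tuple of Lemma \ref{param}(ii) has $\bC\bu=0$ and $u_{i-1,r}u_{ir}>0$, contrary to (i). So $F^{-1}(-q)$ lies in one cell, where $X$ and $F$ are affine.

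\smallskip
(ii)$\implies$(iii): Fix $\tau\in[k]^n$. X-column-sufficiency of the pair is the implication
\begin{equation}\label{pair}
R_{\tau-\one}v+R_\tau y=0,\quad v*y\ge0\implies v*y=0\qquad(v,y\in\Rn).
\end{equation}
We use the construction of \cite{CPV,Gow} at the point $b=(b_{\tau_11},\dots,b_{\tau_nn})$. For small $\xi\in\Rn$,
$$F(b+\xi)=F(b)+R_\tau\xi^+-R_{\tau-\one}\xi^-.$$
Let $v,y$ satisfy the hypothesis of \eqref{pair}. After scaling, we may assume that they are small. Put $z=b+y^+-v^-$ and $z'=b+y^--v^+$. Since $y^+*v^-=y^-*v^+=0$, we obtain
$$F(z)-F(z')=R_\tau y+R_{\tau-\one}v=0.$$
If $v_ry_r>0$, then $b_{\tau_rr}$ lies strictly between $z_r$ and $z'_r$. By Lemma \ref{param}(iii), the set $\SOL(\bC,\bd,-F(z))$ is then not convex. This proves \eqref{pair}.

Next, let $c_{ir}=0$ with $i\in[k-1]$, and suppose that $c_{i-1,r}$ and $c_{i+1,r}$ lie strictly on opposite sides of $H\in\mathcal H_r$. Then $ac_{i-1,r}+a'c_{i+1,r}\in H$ for some $a,a'>0$. Lemma \ref{realize}, with $h=i-1$ and $j=i+1$, gives points with $F(z)=F(z')$ and $z'_r<b_{ir}<z_r$. This again contradicts (ii).

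\smallskip
(iii)$\implies$(iv): We proceed in three steps.

{\it Step 1: extending independent families.} We claim that
\begin{equation}\label{exch}
c_{i-1,r}+c_{ir}\notin\spn\{c_{\sigma_ss}:s\ne r\}
\end{equation}
for all $\sigma\in\{0,\dots,k\}^n$, $i\in[k]$ and $r\in[n]$. Take $\tau_r=i$ and $\tau_s=\max\{\sigma_s,1\}$ for $s\ne r$. A failure of \eqref{exch} gives a relation $R_{\tau-\one}v+R_\tau y=0$ with $v_r=y_r=1$ and $v_sy_s=0$ for $s\neq r$. This contradicts \eqref{pair}.

Now take a linearly independent family of columns with distinct positions, none equal to $r$, and any $i\in[k]$. By \eqref{exch}, at least one of $c_{i-1,r}$ and $c_{ir}$ can be added to the family without losing independence. In particular, starting from the empty family, we can build a nonsingular column representative.

{\it Step 2: local signs.} For $\tau\in[k]^n$, let $T_\tau=\prod_s\{\tau_s-1,\tau_s\}$. Let $D$ be a diagonal matrix with diagonal entries in $(0,1)$. If $\xi$ is in the kernel of $R_{\tau-\one}(I-D)+R_\tau D$, then \eqref{pair} with $v=(I-D)\xi$ and $y=D\xi$ gives $\xi=0$. The set of such $D$ is connected, so the determinant of this matrix has a constant sign $\eta(\tau)\in\{-1,1\}$. Letting the diagonal entries of $D$ tend to $0$ or $1$, we obtain
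\begin{equation}\label{local}
\eta(\tau)\det R_\sigma\ge0\qquad(\sigma\in T_\tau).
\end{equation}

{\it Step 3: the local signs agree.} Let $\tau,\tau'\in[k]^n$ differ only in position $r$, with $\tau_r=i$ and $\tau'_r=i+1$. We show that $\eta(\tau)=\eta(\tau')$.

{\it Case I: $c_{ir}\ne0$.} Start from the family $\{c_{ir}\}$. By Step 1 we can add, for each $s\ne r$ in turn, one of $c_{\tau_s-1,s}$ and $c_{\tau_ss}$, keeping the family independent. The result is a nonsingular $R_\sigma$ with $\sigma\in T_\tau\cap T_{\tau'}$. By \eqref{local}, $\eta(\tau)=\eta(\tau')$.

{\it Case II: $c_{ir}=0$.} Start from the empty family and add columns in the same way for $s\ne r$. They span some $H\in\mathcal H_r$. Since $c_{ir}=0$, \eqref{exch} shows that neither $c_{i-1,r}$ nor $c_{i+1,r}$ is in $H$. By (iii), they lie on the same side of $H$. Placing each of them in position $r$ gives two representatives whose determinants are nonzero and have the same sign. One is indexed by $T_\tau$ and the other by $T_{\tau'}$, so $\eta(\tau)=\eta(\tau')$.

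It follows that $\eta$ is constant on $[k]^n$. The sets $T_\tau$ cover $\{0,\dots,k\}^n$, so \eqref{local} and Step 1 give the column $W_0$-property. By \eqref{exch}, no $H\in\mathcal H_r$ contains both $c_{i-1,r}$ and $c_{ir}$. Hence every $\gamma_{ir}$ is positive.

\smallskip
(iv)$\implies$(i): By Definition \ref{gam}, $\bC$ has the column $W_0$-property. Let $\bu$ be coherent with $\bC\bu=0$, and let $r\in[n]$. By Proposition \ref{key}, some $H\in\mathcal H_r$ contains every $c_{jr}$ with $u_{jr}\ne0$. If $u_{i-1,r}u_{ir}\neq0$, this gives $\gamma_{ir}=0$, contrary to (iv).

\smallskip
(iv)$\implies$(v): By Theorem \ref{sharp}(i), we may take $\mu=\gamma(\bC)$.

\smallskip
(v)$\implies$(ii): Take $Q=\{q\}$. Every $\bw\in\conv\SOL(\bC,\bd,q)$ satisfies \eqref{lin} and has $\rho(\bw)=0$, so it is a solution.

\smallskip
If $\bC$ has the column $W_0$-property, the last assertion follows from Theorem \ref{sharp}(i) and (ii). Otherwise $\gamma(\bC)=0$, so (iv) and hence (v) fail, and the largest admissible $\mu$ is $0$.
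\end{proof}

\begin{rem}
For $\bC=(I,M)$, condition (iv) is a variant of the known finite criteria for column sufficiency \cite{CG,Val}. It involves exponentially many determinants, which is to be expected, since recognizing column sufficient matrices is co-NP-complete \cite{Tse}. Under the cS-$W$ property, the existence of some positive $\mu$ can also be derived from Hoffman's error bound \cite{Hof}. Theorem \ref{main} gives the exact value.
\end{rem}

\begin{rem}
A small value of $\rho$ bounds the distance to $\Gamma$. Let $\bw\in\conv\Gamma$ and $\delta=\rho(\bw)$, and assume that $2\delta<d_{ir}$ for all $i\in[k-1]$ and $r\in[n]$. Fix $r$. Since $w_{ir}+g_{i+1}(\bw)_r=d_{ir}$ for $i\in[k-1]$, the inequality $w_{ir}\le\delta$ implies $w_{i+1,r}\le\delta$. So there is $j\in\{0,\dots,k\}$ with $g_i(\bw)_r\le\delta$ for $1\le i\le j$ and $w_{ir}\le\delta$ for $i>j$. Setting these quantities to zero, for every $r$, changes each entry of $\bw$ by at most $\delta$ and gives a point of $\Gamma$.
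\end{rem}

The first example shows that necessity in Theorem \ref{main} depends on the matrices being square, and that the HLCP theorem does not cover the EHLCP.

\begin{example}\label{notformal}
(a) Take $k=3$ and the $2\times1$ matrices
$$C_0=C_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_3=\begin{bmatrix}-1\\0\end{bmatrix}.$$
For every $\bd$, the map $F:\mathbb R\to\mathbb R^2$ traces a U-shaped curve and is injective. So all solution sets are convex. Yet $\bu=(1,1,0,2)$ violates the condition in Definition \ref{csw}.

(b) Take $n=1$ and $\bC=(1,1,1,1)$, which has the column $W$-property. With $y_i=g_i(\bx)$, the problem becomes the HLCP
$$y_1-x_1-x_2-x_3=q,\qquad y_2+x_1=d_1,\qquad y_3+x_2=d_2,\qquad y\wedge x=0.$$
The vectors $x=(1,0,-2)$ and $y=(-1,-1,0)$ solve the homogeneous equations, and $x*y=(-1,0,0)$. So this HLCP is not X-column-sufficient.
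\end{example}

By \cite[Proposition 3.1]{YP}, the cS-$W$ property makes the $k$ pairs $(C_{i-1},C_i)$ X-column-sufficient. Condition (iii) of Theorem \ref{main} adds the mixed pairs and a clause on zero columns. Neither addition can be dropped.

\begin{example}
(a) Let
$$C_0=\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad C_1=I,\qquad C_2=\begin{bmatrix}1&2\\0&1\end{bmatrix}.$$
No column is zero, and both $(C_0,C_1)$ and $(C_1,C_2)$ have the column $W$-property. But $\det[c_{01},c_{22}]=-3$, so $\gamma(\bC)=0$. For every $\bd$, some solution set is not convex.

(b) Let $n=1$ and $\bC=(1,0,-1)$. Both pairs in (iii) are X-column-sufficient, but the clause on zero columns fails. For $q>0$ the solution set consists of the two points $(q,0,0)$ and $(0,d_1,q)$.
\end{example}

The count in Theorem \ref{sharp}(iii) is attained for all choices of $m_1,\dots,m_n\in\{0,\dots,k-1\}$.

\begin{example}
Let each $C_i$ be diagonal, with $(C_i)_{rr}=0$ for $i\le m_r$ and $(C_i)_{rr}=1$ for $i>m_r$. Then $\bC$ has the column $W_0$-property, and $\gamma_{ir}=0$ exactly when $i\le m_r$. The set
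$$F^{-1}(0)=\{z:z_r\le b_{m_r+1,r}\text{ for all }r\}$$
consists of $\prod_r(m_r+1)$ cells. Choose one interior point in each. By Lemma \ref{param}(iii), no convex subset of $\SOL(\bC,\bd,0)$ contains the images under $X$ of two of these points.
\end{example}

\section{From the cS-$W$ Property to the Column $W$-Property}

In LCP theory, a $P_0$-matrix $M$ is regularized by passing to the $P$-matrix $M+\eps I$; see \cite[Section 5.6]{CPS}. The regularized solutions may diverge even when the original problem is solvable. We now give a regularization of the EHLCP for which the cS-$W$ property rules this out. The solution set need not be bounded, and none of the $C_i$ need be invertible.

We begin with a lemma of a familiar type; compare \cite{SG99} for $P_0$-complementarity problems.

\begin{lemma}\label{rational}
Let $\bC,\mathbf E\in\Mats$, and suppose that $\bC+\eps\mathbf E$ has the column $W$-property for all $\eps>0$. Let $X(z^\eps)$ be the solution of {\rm EHLCP}$(\bC+\eps\mathbf E,\bd,q)$. Then $z^\eps$ is a rational function of $\eps$ on some interval $(0,\eps_0)$. If it stays bounded as $\eps\downarrow0$, then $X(z^\eps)=\bx^0+O(\eps)$ for some $\bx^0\in\SOL(\bC,\bd,q)$.
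\end{lemma}

\begin{proof}
The solution exists and is unique by Theorem \ref{SGthm}. On a cell $B_\sigma$, the equation for $z^\eps$ is a nonsingular linear system whose data are affine in $\eps$. The solution $z_\sigma(\eps)\in\Rn$ of this system is rational in $\eps$. Hence the condition $z_\sigma(\eps)\in B_\sigma$ either holds for all small $\eps>0$ or fails for all small $\eps>0$. There are finitely many cells, and for each $\eps$ the condition holds for at least one. So a single $\sigma$ satisfies $z^\eps=z_\sigma(\eps)$ for all small $\eps$.

A rational function that is bounded as $\eps\downarrow0$ has the form $z^0+O(\eps)$. Passing to the limit in the equation gives $F(z^0)=-q$. As $X$ is Lipschitz, we may take $\bx^0=X(z^0)$.
\end{proof}

\begin{theorem}\label{reg}
Let $\bC\in\Mats$ have the cS-$W$ property. Put $\gamma=\gamma(\bC)$ and $S=C_0+C_1$. Then
$$\bC^\eps=(C_0+\eps S,\dots,C_k+\eps S)$$
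has the column $W$-property for every $\eps>0$. Fix $\bd$ and $q$, let $X(z^\eps)$ solve {\rm EHLCP}$(\bC^\eps,\bd,q)$, and let $K=\{q':\SOL(\bC,\bd,q')\neq\emptyset\}$.
\begin{itemize}
\item[\rm(i)] If $X(z^*)\in\SOL(\bC,\bd,q)$, then
$$\|z^\eps-z^*\|_\infty\le\frac2\gamma\|Sz^*\|\qquad(\eps>0),$$
and $X(z^\eps)=\bx^0+O(\eps)$ for some $\bx^0\in\SOL(\bC,\bd,q)$.
\item[\rm(ii)] For every $q$, the limit $p=\lim_{\eps\downarrow0}\eps z^\eps$ exists and satisfies
$$\frac\gamma2\|p\|_\infty\le\dist(q,K)\le\|Sp\|.$$
In particular, {\rm EHLCP}$(\bC,\bd,q)$ is solvable if and only if $p=0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $\gamma>0$. Since $\alpha+\beta\ge\frac12(\sqrt\alpha+\sqrt\beta)^2$, Proposition \ref{key} gives
\begin{equation}\label{minest}
\|\bC\bu\|\ge\frac\gamma2\min\{|u_{0r}|,|u_{1r}|\}\qquad(\bu\text{ coherent},\ r\in[n]).
\end{equation}
Let $\bu$ be coherent and put $y=\sum_iu_i$. The tuple
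$$\tilde\bu=(u_0+\eps y,\ u_1+\eps y,\ u_2,\dots,u_k)$$
is coherent, and $\bC\tilde\bu=\bC^\eps\bu$. Also $|\tilde u_{0r}|\ge\eps|y_r|$ and $|\tilde u_{1r}|\ge\eps|y_r|$ for every $r$. By \eqref{minest},
\begin{equation}\label{resolvent}
\|\bC^\eps\bu\|\ge\frac{\gamma\eps}2\Big\|\sum_{i=0}^ku_i\Big\|_\infty .
\end{equation}
Let $D_0,\dots,D_k$ be as in Theorem \ref{SGthm}(i), and take $u_i=D_iv$. Then \eqref{resolvent} shows that $\sum_i(C_i+\eps S)D_iv=0$ forces $v=0$. So $\bC^\eps$ has the column $W$-property.

The map associated with $\bC^\eps$ is $z\mapsto F(z)+\eps Sz$, and its value at $z^\eps$ is $-q$. By \eqref{resolvent} and Lemma \ref{param}(ii),
\begin{equation}\label{compare}
\frac{\gamma\eps}2\|z^\eps-z\|_\infty\le\|q+F(z)+\eps Sz\|\qquad(z\in\Rn).
\end{equation}

(i) Taking $z=z^*$ in \eqref{compare} gives the bound. Convergence follows from Lemma \ref{rational}.

(ii) Taking $z=0$ shows that $\eps z^\eps$ is bounded. It is rational for small $\eps$, so $p$ exists. Letting $\eps\downarrow0$ in \eqref{compare} gives $\frac\gamma2\|p\|_\infty\le\|q+F(z)\|$ for all $z$. Since $K=-F(\Rn)$, this is the first inequality. The second follows from $q+\eps Sz^\eps=-F(z^\eps)\in K$. Finally, $K$ is a finite union of polyhedra and hence closed. So $q\in K$ if and only if $p=0$.
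\end{proof}

A standard example shows that the column $W_0$-property is not enough for Theorem \ref{reg}.

\begin{example}
Let $\bC=(I,M)$ with
$$M=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad q=\begin{bmatrix}-1\\0\end{bmatrix}.$$
Then $\bC$ has the column $W_0$-property, and $x_0=0$, $x_1=(0,1)$ is a solution. The regularized equation $Mz^+-z^-+\eps(I+M)z=-q$ has the unique solution $z^\eps=(1/\eps,0)$, which diverges.
\end{example}

Finally, we specialize to the LCP. Part (i) below extends the convexity theorem of \cite{CPV} from solutions to arbitrary points. Part (ii) gives an explicit bound for the classical regularization path, whose limiting behavior was studied in \cite{SG99}.

\begin{corollary}
Let $M$ be column sufficient, let $q\in\Rn$, and let $\gamma>0$ be the convexity modulus of $(I,M)$ for the maximum norm. Put $\phi(x)=\|x\wedge(Mx+q)\|_\infty$.
\begin{itemize}
\item[\rm(i)] If $w$ is a convex combination of any points $x^1,\dots,x^N\in\Rn$, then
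$$\phi(w)\le\Big(1+\frac{2\|M-I\|_\infty}\gamma\Big)\max_\nu\phi(x^\nu).$$
\item[\rm(ii)] Let $x^*$ solve {\rm LCP}$(M,q)$, and let $x^\eps$ solve {\rm LCP}$(M+\eps I,q)$. Then $\|x^\eps-x^*\|_\infty\le\frac2\gamma\|x^*\|_\infty$ for $0<\eps\le1$. Moreover $x^\eps$ converges at rate $O(\eps)$ to a solution of {\rm LCP}$(M,q)$.
\end{itemize}
\end{corollary}

\begin{proof}
Column sufficiency of $M$ is the cS-$W$ property of $(I,M)$, so Theorem \ref{main} applies.

(i) Put $e^\nu=x^\nu\wedge(Mx^\nu+q)$ and $\delta=\max_\nu\|e^\nu\|_\infty$. The pair $(Mx^\nu+q-e^\nu,\ x^\nu-e^\nu)$ solves the HLCP for $(I,M)$ with right-hand side $q+(M-I)e^\nu$. These right-hand sides form a set of diameter at most $2\|M-I\|_\infty\delta$. Let $\bar e$ be the convex combination of the $e^\nu$ with the weights that define $w$. By \eqref{mu},
$$\gamma\,\big\|\big(w\wedge(Mw+q)\big)-\bar e\big\|_\infty\le2\|M-I\|_\infty\delta.$$
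Since $\|\bar e\|_\infty\le\delta$, the claim follows.

(ii) The pair $(I,M)$ has the column $W_0$-property, so the principal minors of $M$ are nonnegative. Those of $M+\eps I$ are then positive, so $(I,M+\eps I)$ has the column $W$-property. Put
$$u_0=(Mx^*+q)-\big((M+\eps I)x^\eps+q\big),\qquad u_1=x^\eps-x^*.$$
Complementarity gives $u_0*u_1\ge0$. So $(u_0+\eps u_1,u_1)$ is coherent, and $(u_0+\eps u_1)+Mu_1=-\eps x^*$. For $\eps\le1$, inequality \eqref{minest} gives $\frac{\gamma\eps}2\|u_1\|_\infty\le\eps\|x^*\|_\infty$. This is the stated bound. Thus $x^\eps$ and $(M+\eps I)x^\eps+q$ stay bounded, and Lemma \ref{rational} gives convergence.
\end{proof}

\section{Conclusion}

We have shown that the cS-$W$ property is necessary and sufficient for convexity of all solution sets of the EHLCP, for any fixed choice of the bounds $\bd$. It is equivalent to positivity of the modulus $\gamma(\bC)$, which is the best constant in the corresponding estimate for varying right-hand sides. Under the column $W_0$-property, the same method gives a sharp estimate for each complementarity condition and a bound on the number of convex pieces. Under the cS-$W$ property, it gives a regularization that converges precisely for the solvable problems.

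\end{document}
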